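\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{ass}{Assumption}
\newtheorem{defi}{Definition}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newtheorem{alg}{Algorithm}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newcommand{\I}{\mathbb I}
\newcommand{\R}{\mathbb R}
\newcommand{\Ex}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\lmin}{\lambda_{\min}}
\DeclareMathOperator{\dist}{dist}

\title{Robust stability of event-triggered nonlinear moving horizon estimation over lossy sensor networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study event-triggered moving horizon estimation (ET-MHE) for nonlinear systems whose output is split among several sensors and whose packets can be lost. For exponentially detectable systems with a globally Lipschitz output map, we show that stability can be retained at every loss rate below one. Suppose that the return channel is reliable, that each packet arrives with conditional probability at least $q$ for a known $q>0$, and that inputs and disturbances do not anticipate the losses. Then the error bound of robust global exponential stability holds up to a random factor, whose moment of order $c\ln\frac1{1-q}$ is bounded uniformly in time. This order is optimal up to the constant $c$, and the decay rate does not depend on $q$. For small $q$, the estimator needs a computationally expensive repair step and its gain is large. Without losses, neither this step nor the Lipschitz condition is needed, the bound is deterministic, and the factor $24$ in the known fixed-horizon condition for single-measurement ET-MHE is replaced by $4$.
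\end{abstract}

\section{Introduction}

A moving horizon estimator (MHE) fits a trajectory of the model to a window of recent data and reports its endpoint. Its stability theory requires little beyond detectability, expressed as incremental input/output-to-state stability (i-IOSS) \cite{Knu23,Sch23}. In particular, exponential i-IOSS and a sufficiently long horizon give robust global exponential stability (RGES).

When measurements travel over a network, this theory meets two obstacles. Sensors withhold samples on purpose to save energy and bandwidth, and the network drops some of the samples that are sent. The two effects interact. An event-triggered estimator reads silence as a sign that its prediction is accurate, whereas a lost packet usually means the opposite.

For linear systems, both topics are well developed. Event-based estimation with several sensors on a common bus is treated in \cite{Tri17}. Under random losses, the expected error covariance of the Kalman filter diverges below a critical arrival probability \cite{Sin04}. Boundedness in probability can nevertheless hold at every positive arrival probability \cite{Kar12}, and the covariance has polynomial tails \cite{Mo12}.

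For nonlinear systems, the extended Kalman filter and MHE with packet drops were studied in \cite{Jin07}, local error bounds for the former were given in \cite{Klu10}, and necessary conditions on the arrival probability were derived in \cite{Diw13}. Decentralized event-triggered observers with practical stability were designed in \cite{Pet22}. Irregular measurements can also be handled by assuming that the system is detectable from the available samples \cite{Kra25s}.

The closest work is that of Krauss, Lopez and M\"uller. Their scheme \cite{Kra24} sends a sequence of measurements at each event, and their scheme \cite{Kra25} sends only one. In the notation of Assumption~\ref{as:ioss} below, \cite[Theorem~1]{Kra25} gives RGES if the horizon $M$ satisfies $24\lmax(P_2,P_1)\eta^M<1$. With a varying horizon, the factor is $8$ \cite[Theorem~2]{Kra25}. Both theorems concern a single sensor and a perfect channel, and both use an additional constraint in the optimization problem. Networks with several components are named there as future work.

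We extend this guarantee to any number of sensors and to every loss rate below one. Detectability is required only of all outputs taken together.
\begin{itemize}
\item Without losses, a decentralized scheme with no additional constraint is RGES if $4\lmax(P_2,P_1)\eta^M<1$ (Theorem~\ref{th:lossless}). This is the condition obtained for time-triggered MHE in \cite{Sch23}.
\item Our main result, Theorem~\ref{th:main}, treats a known arrival probability of at least $q>0$. It assumes a Lipschitz output map, a reliable return channel, and inputs and disturbances that do not anticipate the losses. The RGES bound then holds up to a random factor with a bounded moment of order $c\ln\frac1{1-q}$. The decay rate can be chosen arbitrarily close to that of Theorem~\ref{th:lossless}.
\item The moment order is optimal up to the constant $c$, and the Lipschitz condition cannot be dropped (Proposition~\ref{pr:lower}).
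\end{itemize}
To our knowledge, this is the first global stability result for this class of systems that covers all loss rates. It cannot be obtained by showing that the surviving samples make the system detectable, because that can fail with probability one (Proposition~\ref{pr:hidden}). We instead reconstruct the missing data by a vote among many copies of the MHE.

Section~\ref{se:setup} describes the system and the network. Section~\ref{se:scheme} gives the basic scheme, and Section~\ref{se:stab} analyzes it when losses are absent or rare. Section~\ref{se:repair} adds the repair step and proves the main theorem. Examples and counterexamples follow in Section~\ref{se:ex}.

\section{Preliminaries and Problem Setup}\label{se:setup}

We write $\I_{[a,b]}$ for the integers in $[a,b]$, $\|\cdot\|$ for the Euclidean norm, and $\|x\|_P^2=x^\top Px$. The extreme eigenvalues of $P$ are $\lmin(P)$ and $\lmax(P)$, and $\lmax(P_2,P_1)$ is the least number $a$ with $P_2\preceq aP_1$. The symbol $\log$ denotes the binary logarithm.

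The plant is
\begin{equation}\label{eq:sys}
x_{t+1}=f(x_t,u_t,w_t),\qquad y_t=h(x_t,u_t,w_t),
\end{equation}
with state $x_t\in\mathbb X$, input $u_t\in\mathbb U$, disturbance $w_t\in\mathbb W$ and output $y_t\in\R^p$. The sets lie in Euclidean spaces, $0\in\mathbb W$, and $\mathbb X$ has more than one point. The maps are continuous, and $f$ takes values in $\mathbb X$. The output is partitioned as $y_t=(y_t^1,\dots,y_t^N)$, and sensor $l$ measures $y_t^l\in\R^{p_l}$. The sensors and the estimator know the model, the initial estimate $\hat x_0\in\mathbb X$ and the current input.

\begin{ass}[Exponential i-IOSS]\label{as:ioss}
There are $P_1,P_2\succ0$, $Q,R\succeq0$ and $\eta\in[0,1)$ such that any two solutions of \eqref{eq:sys} with the same input satisfy, for all $t\ge0$,
\begin{equation}\label{eq:ioss}
\|x_t-\tilde x_t\|_{P_1}^2\le\eta^t\|x_0-\tilde x_0\|_{P_2}^2+\sum_{j=0}^{t-1}\eta^{t-j-1}\big(\|w_j-\tilde w_j\|_Q^2+\|y_j-\tilde y_j\|_R^2\big).
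\end{equation}
\end{ass}

This is the assumption of \cite{Kra25}. It is preserved when $\eta$ or $R$ is enlarged, so we take $\eta>0$ and $R=\operatorname{diag}(R_1,\dots,R_N)\succ0$. The case $t=0$ shows that $\lmax(P_2,P_1)\ge1$. The next assumption is used only when packets can be lost.

\begin{ass}[Lipschitz output]\label{as:lip}
There is $L_h\ge0$ such that $\|h(x,u,w)-h(\tilde x,u,0)\|\le L_h(\|x-\tilde x\|+\|w\|)$ for all $x,\tilde x\in\mathbb X$, $u\in\mathbb U$ and $w\in\mathbb W$.
\end{ass}

At time $t$, the link of sensor $l$ is either up ($b_t^l=1$) or down ($b_t^l=0$). A packet is delivered exactly when its link is up. The estimator does not observe the link states, so a lost packet initially looks like silence. As in \cite{Kra25}, messages from the estimator to the plant side always arrive. Let $\F_t$ be the $\sigma$-algebra generated by the link states before time $t$.

\begin{ass}[Links]\label{as:link}
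The vectors $x_0,\hat x_0$ are deterministic, and $u_t,w_t$ are $\F_t$-measurable. For a known $q\in(0,1]$, we have $\Pb(b_t^l=1\mid\F_t)\ge q$ for all $t$ and $l$.
\end{ass}

Losses may be correlated in time and across sensors. Inputs and disturbances may react to past losses in any way, which includes feedback from the estimate. Each $\F_t$ is finite, so no questions of measurability or integrability arise. We write $\hat e_t=x_t-\hat x_t$ for the error of the estimate issued at time $t$.

\begin{defi}\label{de:rges}
An estimator is \emph{RGES of order} $\kappa>0$ if there are $G>0$ and $\lambda\in(0,1)$ with the following property. For all initial conditions, inputs and disturbances as in Assumption~\ref{as:link}, there are random variables $Y_t\ge0$ with $\Ex Y_t^\kappa\le2$ and
\[
\|\hat e_t\|\le GY_t\Big(\lambda^t\|\hat e_0\|+\sum_{j=0}^{t-1}\lambda^{t-j-1}\|w_j\|\Big),\qquad t\ge0.
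\]
It is \emph{RGES} if one can take $Y_t\equiv1$.
\end{defi}

\section{ET-MHE Scheme}\label{se:scheme}

Fix a triggering parameter $\alpha\ge0$ and a horizon $M\ge1$ such that
\begin{equation}\label{eq:hor}
\rho^M:=4\lmax(P_2,P_1)\eta^M<1,
\end{equation}
where $\rho\in(\eta,1)$. Put $M_t=\min\{t,M\}$.

In place of the true outputs, the estimator keeps a \emph{record} $(z_0,\dots,z_{t-1})$ of vectors in $\R^p$. Its nonlinear program (NLP) at time $t$ minimizes
\begin{equation}\label{eq:nlp}
\eta^{M_t}\|\hat x_{t-M_t|t}-\hat x_{t-M_t}\|_{P_2}^2+\sum_{j=t-M_t}^{t-1}\eta^{t-j-1}\big(\|\hat w_{j|t}\|_Q^2+\|\hat y_{j|t}-z_j\|_R^2\big)
\end{equation}
over all solutions $(\hat x_{\cdot|t},\hat w_{\cdot|t},\hat y_{\cdot|t})$ of \eqref{eq:sys} on the window, with the known input. It returns the optimal endpoint $\hat x^*_{t|t}$, and its optimal value is $J_t^*$. As usual, we assume that minimizers exist. This holds, for instance, if $\mathbb X$ and $\mathbb W$ are closed and $Q\succ0$. All ties in this paper are broken by fixed rules.

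The triggering threshold is based on a lower bound for the disturbance energy. Let $\underline J_t$ be the infimum, over the same solutions, of
\begin{equation}\label{eq:low}
\sum_{j=t-M_t}^{t-1}\eta^{t-j-1}\Big(\|\hat w_{j|t}\|_Q^2+\sum_{l:\ y_j^l\text{ was delivered}}\|\hat y^l_{j|t}-y_j^l\|_{R_l}^2\Big).
\end{equation}
The sensors and the estimator share $\hat x_t$ and a scalar $d_t$. Sensor $l$ also stores a scalar $\xi_t^l$.

\begin{alg}[Decentralized ET-MHE]\label{al:basic}
Set $d_0=0$ and $\xi_0^l=0$. At each time $t\ge0$:
\begin{enumerate}
\item All parties compute $\hat y_t=h(\hat x_t,u_t,0)$.
\item Sensor $l$ is \emph{silent} if it did not lose a packet at time $t-1$ and
\begin{equation}\label{eq:trig}
\rho\,\xi_t^l+\|y_t^l-\hat y_t^l\|_{R_l}^2\le\alpha\rho\,d_t/N .
\end{equation}
In that case $\xi_{t+1}^l$ is the left-hand side of \eqref{eq:trig}. Otherwise $\xi_{t+1}^l=\rho\,\xi_t^l$, and the sensor sends $y_t^l$ together with the number of consecutive packets it has just lost.
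\item The estimator appends $z_t$ to its record, where $z_t^l=y_t^l$ if this measurement is delivered and $z_t^l=\hat y_t^l$ otherwise.
\item If some packet is delivered, the estimator obtains $\hat x_{t+1}$ from the NLP and sets $d_{t+1}=\max\{\rho d_t,\underline J_{t+1}\}$. It broadcasts both values and acknowledges the delivered packets. If none is delivered, all parties set $\hat x_{t+1}=f(\hat x_t,u_t,0)$ and $d_{t+1}=\rho d_t$.
\end{enumerate}
\end{alg}

\begin{rem}
Three features come from \cite{Kra24,Kra25}: optimization at events only, open-loop prediction in between, and a threshold derived from an optimal cost. The variable $\xi_t^l$ is in the spirit of dynamic triggering \cite{Gir15}. Unlike \cite{Kra25}, we put the predictions into the cost, which removes the additional constraint. The price is the second minimization \eqref{eq:low}.
\end{rem}

\begin{lem}\label{le:silent}
For every loss pattern, and whichever estimates are broadcast,
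\[
\sum_{j=0}^{t-1}\rho^{t-j-1}\sum_{l\text{ silent at }j}\|y_j^l-\hat y_j^l\|_{R_l}^2\le\alpha d_t,
\qquad
d_t\le\sum_{j=0}^{t-1}\rho^{t-j-1}\|w_j\|_Q^2 .
\]
\end{lem}
\begin{proof}
The first sum equals $\sum_l\xi_t^l$. If $\xi_t^l\le\alpha d_t/N$, then both cases of step~2 give $\xi_{t+1}^l\le\alpha\rho d_t/N\le\alpha d_{t+1}/N$. This proves the first inequality by induction. Evaluating \eqref{eq:low} at the true solution gives $\underline J_t\le\sum_{j<t}\rho^{t-j-1}\|w_j\|_Q^2$. The second inequality follows by induction from step~4.
\end{proof}

\section{Stability Analysis}\label{se:stab}

We say that estimates $\hat x_0,\dots,\hat x_t$ are \emph{generated} by a record $(z_0,\dots,z_{t-1})$ if, for every $\tau\in\I_{[1,t]}$, one of the following holds:
\begin{itemize}
\item[(i)] $\hat x_\tau$ is returned by the NLP at time $\tau$;
\item[(ii)] $z_{\tau-1}=h(\hat x_{\tau-1},u_{\tau-1},0)$ and $\hat x_\tau=f(\hat x_{\tau-1},u_{\tau-1},0)$.
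\end{itemize}
The estimates of Algorithm~\ref{al:basic} are generated by its record. The next lemma adapts the argument of \cite{Sch23} to inexact data and skipped optimizations.

\begin{lem}\label{le:mhe}
Under Assumption~\ref{as:ioss} and \eqref{eq:hor}, estimates generated by any record satisfy
\[
\|x_t-\hat x_t\|_{P_1}^2\le4\rho^t\|\hat e_0\|_{P_2}^2+4\sum_{j=0}^{t-1}\rho^{t-j-1}\psi_j,
\qquad \psi_j:=\|w_j\|_Q^2+\|y_j-z_j\|_R^2 .
\]
\end{lem}
\begin{proof}
Let $\tau\le t$ be the last time of type (i). If there is none, put $\tau=0$ and regard the point $\hat x_0$ as an optimal solution with $J_0^*=0$. Let $a=\tau-M_\tau$ and
\[
K_t=\eta^{t-a}\|x_a-\hat x_a\|_{P_2}^2+\sum_{j=a}^{t-1}\eta^{t-j-1}\psi_j .
\]
The true solution is feasible at time $\tau$, so $\eta^{t-\tau}J_\tau^*\le K_t$.

Continue the optimal solution to time $t$ with zero disturbance. By (ii), it ends at $\hat x_t$, and its outputs on $\I_{[\tau,t-1]}$ equal $z_j$. Apply \eqref{eq:ioss} on $\I_{[a,t]}$ to this solution and the true one. Split the three kinds of differences at $\hat x_a$, $0$ and $z_j$, respectively, using $\|v+v'\|^2\le2\|v\|^2+2\|v'\|^2$. This gives
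\[
\|x_t-\hat x_t\|_{P_1}^2\le2\eta^{t-\tau}J_\tau^*+2K_t\le4K_t .
\]
If $a=0$, the claim follows from $\eta\le\rho$. Otherwise $t-a\ge M$, and \eqref{eq:hor} gives $4\eta^{t-a}\|x_a-\hat x_a\|_{P_2}^2\le\rho^{t-a}\|x_a-\hat x_a\|_{P_1}^2$. Induction on $t$ finishes the proof.
\end{proof}

\begin{thm}[RGES without losses]\label{th:lossless}
Let Assumption~\ref{as:ioss} and \eqref{eq:hor} hold, and suppose that no packet is lost. For every $N\ge1$ and $\alpha\ge0$, Algorithm~\ref{al:basic} satisfies
\[
\|\hat e_t\|\le\sqrt{\frac{4\lmax(P_2)}{\lmin(P_1)}}\sqrt\rho^{\,t}\|\hat e_0\|+\sqrt{\frac{4(1+\alpha)\lmax(Q)}{\lmin(P_1)}}\sum_{j=0}^{t-1}\sqrt\rho^{\,t-j-1}\|w_j\| .
\]
\end{thm}
\begin{proof}
The record differs from the output only at silent entries. Lemmas~\ref{le:silent} and~\ref{le:mhe} therefore give $\|\hat e_t\|_{P_1}^2\le4\rho^t\|\hat e_0\|_{P_2}^2+4(1+\alpha)\sum_{j<t}\rho^{t-j-1}\|w_j\|_Q^2$. Take square roots.
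\end{proof}

In \cite[Theorem~1]{Kra25}, the places of $4$ and $4(1+\alpha)$ are taken by $24$ and $3\max\{10\alpha+2,12\}$. The triggering rules differ, so equal values of $\alpha$ need not produce equal numbers of events.

We now allow losses. For the rest of this section and in Section~\ref{se:repair}, Assumptions~\ref{as:ioss}--\ref{as:link} and \eqref{eq:hor} are in force. Fix a decay rate $\lambda\in(\sqrt\rho,1)$, and set $\theta=(\sqrt\rho+\lambda)/2$ and $\beta=\lambda/\theta>1$. Define positive constants by
\begin{gather*}
c_0^2=\frac4{\lmin(P_1)}\Big(\lmax(P_2)+\frac{\lmax(Q)+N\lmax(R)}{\theta^2-\rho}\Big),\\
c_1^2=1+\frac{\lmax(Q)}{\lmin(R)(\theta^2-\rho)},\qquad C=\max\{2,L_h(c_0+1)\}.
\end{gather*}
We measure output errors at time $t$ in units of $\theta^t$, writing $|v|_t=\theta^{-t}\max_l\|v^l\|$. For records $\zeta,\zeta'$ of length $t$, let
\[
\dist(\zeta,\zeta')=\max_{j<t}|\zeta_j-\zeta'_j|_j,\qquad D(\zeta)=\max_{j<t}|\zeta_j-y_j|_j .
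\]
We call $D(\zeta)$ the \emph{error} of $\zeta$. Empty maxima are zero. Finally, let
\begin{align*}
E_t&=\max\Big\{\|\hat e_0\|,\ c_1\sqrt{1+\alpha}\,\max_{0\le j\le t}\theta^{-j}\|w_j\|\Big\},\\
V_t&=\max\Big\{\lambda^t\|\hat e_0\|,\ \sqrt{1+\alpha}\,\max_{0\le j<t}\lambda^{t-j}\|w_j\|\Big\}.
\end{align*}
The sequence $E_t$, $t\ge-1$, is nondecreasing, and $E_t$ is $\F_t$-measurable.

\begin{lem}\label{le:norm}
If $\hat x_t$ is generated by a record $\zeta$ of length $t$, then
\begin{align}
\|x_t-\hat x_t\|&\le c_0\theta^t\max\{E_{t-1},D(\zeta)\},\label{eq:state}\\
|y_t-h(\hat x_t,u_t,0)|_t&\le C\max\{E_t,D(\zeta)\}.\label{eq:pred}
\end{align}
If sensor $l$ is silent at time $t$, then
\begin{equation}\label{eq:quiet}
\|y_t^l-\hat y_t^l\|\le\theta^tE_t .
\end{equation}
\end{lem}
\begin{proof}
We have $\sum_{j<t}\rho^{t-j-1}\theta^{2j}\le\theta^{2t}/(\theta^2-\rho)$. Combining this with Lemma~\ref{le:mhe} gives \eqref{eq:state}, and Assumption~\ref{as:lip} then gives \eqref{eq:pred}. Combining it with \eqref{eq:trig} and the bound on $d_t$ in Lemma~\ref{le:silent} gives \eqref{eq:quiet}.
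\end{proof}

Thus step~3 of Algorithm~\ref{al:basic} turns a record of error $D$ into one of error at most $C\max\{E_t,D\}$. If no packet is lost at time $t$, the new error is at most $\max\{E_t,D\}$. The following lemma converts such recursions into stability.

\begin{lem}\label{le:rec}
Let $L\ge1$. Suppose that the estimator follows Algorithm~\ref{al:basic}, except that it may rewrite its record at the times $nL$, and that its current estimate is always generated by its current record. Let $D_n$ be the error of the record at time $nL$, after any rewriting. Assume that
\[
D_{n+1}\le\max\{\beta^LZ_nD_n,\ KE_{(n+1)L-1}\},\qquad \Ex[Z_n^\kappa\mid\F_{nL}]\le\tfrac12,
\]
where $K\ge1$ and $Z_n\ge0$ is $\F_{(n+1)L}$-measurable. Then $\|\hat e_t\|\le c_0c_1KC^{L-1}Y_tV_t$ for random variables $Y_t\ge1$ with $\Ex Y_t^\kappa\le2$.
\end{lem}
\begin{proof}
Put $X_0=1$ and $X_{n+1}=\max\{Z_nX_n,1\}$. Then $\Ex X_{n+1}^\kappa\le\frac12\Ex X_n^\kappa+1$, so $\Ex X_n^\kappa\le2$ for all $n$.

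The sequence $\tilde E_t=c_1\theta^{-t}V_t$ satisfies $\tilde E_t\ge E_{t-1}$ and $\tilde E_{t+1}\ge\beta\tilde E_t$. Since $D_0=0$, induction gives $D_n\le KX_n\tilde E_{nL}$. For $t\in\I_{[nL,nL+L-1]}$, the current record therefore has error at most
\[
C^{L-1}\max\{D_n,E_{t-1}\}\le KC^{L-1}X_n\tilde E_t .
\]
Apply \eqref{eq:state} and take $Y_t=X_n$.
\end{proof}

Set $q_0=1-\min\{N^{-2},C^{-2\ln4/\ln\beta}\}\in(0,1)$.

\begin{prop}[Rare losses]\label{pr:rare}
If $q\in[q_0,1)$, Algorithm~\ref{al:basic} satisfies $\|\hat e_t\|\le c_0c_1CY_tV_t$, where $Y_t\ge1$ and $\Ex Y_t^\kappa\le2$ for $\kappa=\frac1{2\ln C}\ln\frac1{1-q}$.
\end{prop}
\begin{proof}
Use Lemma~\ref{le:rec} with $L=1$ and $K=C$. Put $Z_t=1/\beta$ if all links are up at time $t$, and $Z_t=C/\beta$ otherwise. We have $C^\kappa=(1-q)^{-1/2}$ and $\beta^\kappa\ge4$, so
$\Ex[Z_t^\kappa\mid\F_t]\le\beta^{-\kappa}(1+N\sqrt{1-q})\le\frac12$.
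\end{proof}

\section{ET-MHE with Arbitrary Loss Rate}\label{se:repair}

For small $q$, the factors $C$ caused by losses can outweigh the decay. We therefore let the estimator repair its record after each block of $L$ steps. The triggering rule is unchanged.

Let $A=4C+5$, and let $\nu\ge2$ be the least integer with $\beta^\nu\ge A^4$. Put $m=\lceil2N/q\rceil$, and let $k\ge4\nu$ be the least integer with
\begin{equation}\label{eq:k}
2^{k/2}\ge5p(\nu km)^2\log A .
\end{equation}
Set
\[
S=km,\qquad L=\nu S,\qquad H=3A^S .
\]
Consider the block starting at $T=nL$, and put $T'=T+L-S$. We call $\I_{[T,T'-1]}$ its \emph{working part} and $\I_{[T',T+L-1]}$ its \emph{guard}.

At the end of the block, the estimator marks a pair $(t,l)$ of the working part as \emph{valid} unless the counter in a delivered packet shows that sensor $l$ lost a packet at time $t$. After a loss, a sensor sends at every step until it succeeds. Hence the marking is correct whenever every link is up at least once during the guard.

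All records considered below begin with the stored record of length $T$. For such a record $\zeta$ of length $t$, keep the stored estimates up to time $T$ and compute the later ones by the NLP. Let $F_t(\zeta)=h(\hat x_t,u_t,0)$ be the resulting prediction. It satisfies \eqref{eq:pred}. The symbols $z_t$ and $\hat y_t$ continue to denote the values produced in real time by Algorithm~\ref{al:basic}.

\subsection{Voting at a given scale}

Fix $\sigma>0$. We use \emph{levels} $s\in\I_{[0,S]}$ and radii $r_s=\sigma A^s$. The levels form the groups $\mathcal G_0=\{0\}$ and $\mathcal G_i=\I_{[(i-1)m+1,im]}$, $i\in\I_{[1,k]}$. Define weights by
\[
\Omega_0=2^{-k},\qquad\Omega_i=2^{i-1-k}\quad(i\ge1),\qquad\omega_s=\Omega_i/|\mathcal G_i|\quad(s\in\mathcal G_i).
\]
Then $\sum_s\omega_s=1$ and $\Omega_i\le2\Omega_{i-1}$.

Let $B_t(v,r)$ be the closed Euclidean ball with center $v$ and radius $\theta^tr$. Choose a set $\Xi_l\subset\R^{p_l}$ such that every point of norm at most $C+1$ is within $1/2$ of $\Xi_l$. The standard volume bound allows $|\Xi_l|\le A^{p_l}$.

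Each level carries a finitely supported probability distribution $\pi_{s,t}$ on records of length $t$. Initially, $\pi_{s,T}$ is the point mass at the stored record. Let $\mu_{s,t}^l$ be the distribution of $F_t^l(\zeta)$ under $\pi_{s,t}$, and let $\bar\mu_{i,t}^l$ be the average of $\mu_{s,t}^l$ over $s\in\mathcal G_i$. For $t$ in the working part, $\pi_{s,t+1}$ is obtained in two steps.
\begin{enumerate}
\item \emph{Pruning.} Condition $\pi_{s,t}$ on the event that $F_t^l(\zeta)\in B_t(z_t^l,(C+1)r_s)$ for all valid $(t,l)$. Skip this step if the event has mass zero.
\item \emph{Extension.} Append to $\zeta$ an entry whose $N$ components are chosen independently, the $l$th from the set $F_t^l(\zeta)+\theta^tr_s\Xi_l$. At level $0$, choose uniformly. At a level $s\in\mathcal G_i$ with $i\ge1$, draw a point from $\bar\mu_{i-1,t}^l$ conditioned on $B_t(F_t^l(\zeta),(C+1)r_s)$, and round it to the nearest element of the set. If this ball has mass zero, choose uniformly.
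\end{enumerate}
The distributions are computed exactly, so the estimator uses no randomness. Let $\bar\pi=\sum_s\omega_s\pi_{s,T'}$. The \emph{vote} $\zeta^\sigma$ is a record $\zeta$ in the support of $\bar\pi$ that maximizes $\bar\pi\{\zeta':\dist(\zeta,\zeta')\le2r_S\}$.

Pruning and voting come from weighted majority prediction \cite{Lit94}, also with randomly revealed labels \cite{Ces05}. Combining several resolutions is a form of chaining \cite{Gai15}, and the telescoping of ball masses below is familiar from \cite{Fak04}. The key point here is that each group copies its guesses from the next finer group, and that its $m$ levels share the cost of doing so.

\begin{lem}\label{le:vote}
Let $\sigma>0$ be $\F_T$-measurable with $\sigma\ge D_n$, and let $\zeta^\sigma$ be computed with the correct marking. Then
\[
\Pb\big(E_{T+L-1}\le\sigma,\ D(\zeta^\sigma)>H\sigma\ \big|\ \F_T\big)\le2^{-k}Lp\log A .
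\]
\end{lem}
\begin{proof}
Call a record $s$-\emph{good} if its error is at most $r_s$. Define
\[
W_{s,t}=-\log\pi_{s,t}\{\zeta\text{ is $s$-good}\},\qquad\Phi_t=\sum_s\omega_sW_{s,t},
\]
and
\[
g_s^l=-\log\mu_{s,t}^l\big(B_t(y_t^l,(C+2)r_s)\big),\qquad\Gamma_t^l=\sum_s\omega_sg_s^l=\sum_{i=0}^k\Omega_i\bar g_i^l,
\]
where $\bar g_i^l$ is the average of $g_s^l$ over $\mathcal G_i$. With the correct marking, all these quantities are $\F_t$-measurable. They are nonnegative, and $\Phi_T=0$.

We claim that if $E_t\le\sigma$ and $\Phi_t<\infty$, then
\begin{equation}\label{eq:drift}
\Phi_{t+1}\le\Phi_t+\sum_{l=1}^N\Big(\frac2m-\frac{b_t^l}N\Big)\Gamma_t^l+2^{-k}p\log A .
\end{equation}
By \eqref{eq:pred}, every $s$-good record satisfies
\begin{equation}\label{eq:good}
F_t^l(\zeta)\in B_t(y_t^l,Cr_s)\quad\text{for all }l.
\end{equation}
In particular, $g_s^l\le W_{s,t}<\infty$.

\emph{Pruning.} A valid entry is delivered or silent, so $z_t^l\in B_t(y_t^l,r_s)$ by \eqref{eq:quiet}. By \eqref{eq:good}, all $s$-good records survive. Every survivor has $F_t^l(\zeta)\in B_t(y_t^l,(C+2)r_s)$ for each valid $(t,l)$, so the surviving mass is at most $2^{-g_s^l}$ for each such $l$. A pair with $b_t^l=1$ is valid. Hence pruning lowers $W_{s,t}$ by at least $\max_lb_t^lg_s^l\ge\frac1N\sum_lb_t^lg_s^l$. It therefore lowers $\Phi_t$ by at least $\frac1N\sum_lb_t^l\Gamma_t^l$.

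\emph{Extension.} At level $0$, \eqref{eq:good} shows that a good record stays good with probability at least $A^{-p}$. This adds at most $2^{-k}p\log A$ to $\Phi_t$.

Now let $s\in\mathcal G_i$ with $i\ge1$, and let $\zeta$ be $s$-good. By \eqref{eq:good} and $A\ge4C+2$,
\[
B_t(y_t^l,r_s/2)\subseteq B_t(F_t^l(\zeta),(C+1)r_s)\subseteq B_t(y_t^l,r_{s+1}/2).
\]
A point of the first ball lies in $B_t(y_t^l,r_s)$ after rounding. Put $a_j^l=\bar\mu_{i-1,t}^l(B_t(y_t^l,r_j/2))$, and let $s_0$ be the first level of $\mathcal G_i$. For $s'\in\mathcal G_{i-1}$ we have $r_{s_0}/2\ge(C+2)r_{s'}$. The inequality of arithmetic and geometric means thus gives
\[
a_{s_0}^l\ge\frac1{|\mathcal G_{i-1}|}\sum_{s'\in\mathcal G_{i-1}}2^{-g_{s'}^l}\ge2^{-\bar g_{i-1}^l}>0 .
\]
So the ball used in the conditioning has positive mass, and $\zeta$ stays $s$-good with probability at least $\prod_l a_s^l/a_{s+1}^l$. This bound does not depend on $\zeta$. Consequently, extension raises $\sum_{s\in\mathcal G_i}W_{s,t}$ by at most
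\[
\sum_l\sum_{s\in\mathcal G_i}\log\frac{a_{s+1}^l}{a_s^l}\le-\sum_l\log a_{s_0}^l\le\sum_l\bar g_{i-1}^l .
\]
Multiplying by $\Omega_i/m\le2\Omega_{i-1}/m$ and summing over $i$ gives at most $\frac2m\sum_l\Gamma_t^l$. This proves \eqref{eq:drift}.

\emph{Conclusion.} Let $\Psi_t=\Phi_t$ if $E_{t-1}\le\sigma$, and $\Psi_t=0$ otherwise. By \eqref{eq:drift} and induction, $\Psi_t$ is finite. Since $2/m\le q/N$, Assumption~\ref{as:link} yields
\[
\Ex[\Psi_{t+1}\mid\F_t]\le\Psi_t+2^{-k}p\log A .
\]
By Markov's inequality, $\Pb(\Psi_{T'}\ge1\mid\F_T)\le2^{-k}Lp\log A$.

Suppose that $E_{T+L-1}\le\sigma$ and $\Psi_{T'}<1$. Then
\[
\bar\pi\{\zeta\text{ is $S$-good}\}\ge\sum_s\omega_s2^{-W_{s,T'}}\ge2^{-\Phi_{T'}}>\tfrac12 .
\]
Any two $S$-good records are within $2r_S$ of each other. Hence the maximum that defines the vote exceeds $1/2$, and some $S$-good record lies within $2r_S$ of $\zeta^\sigma$. Thus $D(\zeta^\sigma)\le3r_S=H\sigma$.
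\end{proof}

\subsection{Choice of the scale}

The estimator knows neither $D_n$ nor $E_t$. It therefore compares votes at several scales, in the manner of Lepski's method \cite{Lep91}.

\begin{alg}[Repair at time $T+L$]\label{al:repair}
Let $\zeta^{(-1)}$ be the real-time record of length $T'$. Let $\Delta$ be the maximum of $\theta^{-t}\|y_t^l-\hat y_t^l\|$ over the packets delivered in the working part.
\begin{enumerate}
\item If $\Delta=0$, put $\zeta^{(L)}=\zeta^{(-1)}$ and go to step~3. Otherwise let $\sigma_0$ be the least integer power of $A$ with $\sigma_0\ge\Delta$, and put $\sigma_i=A^{-i}\sigma_0$.
\item For $i=0,\dots,L$, put $\zeta^{(i)}=\zeta^{\sigma_i}$ if $\dist(\zeta^{\sigma_i},\zeta^{(i-1)})\le2AH\sigma_i$, and $\zeta^{(i)}=\zeta^{(i-1)}$ otherwise.
\item Extend $\zeta^{(L)}$ through the guard by repeatedly appending the prediction $F_t$. Store this record and the estimates it generates. Issue and broadcast the last of them as $\hat x_{T+L}$.
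\end{enumerate}
\end{alg}

Since $A\ge2$, for $\Delta>0$ the test in step~2 ensures that
\begin{equation}\label{eq:move}
\dist(\zeta^{(L)},\zeta^{(j)})\le4AH\sigma_i\qquad\text{for }i\in\I_{[0,L]},\ j\in\{i-1,i\}.
\end{equation}

\begin{lem}\label{le:block}
Let $U=\max\{D_n,E_{T+L-1}\}$. Then $D_{n+1}\le A^{L+3S}U$ for every loss pattern. Moreover,
\begin{equation}\label{eq:fail}
\Pb\big(E_{T+L-1}\le D_n,\ D_{n+1}>A^{3S}D_n\ \big|\ \F_T\big)\le2^{-k/2}.
\end{equation}
\end{lem}
\begin{proof}
By \eqref{eq:pred}, both $\Delta$ and $D(\zeta^{(-1)})$ are at most $A^LU$, and
\begin{equation}\label{eq:guard}
D_{n+1}\le A^S\max\{U,D(\zeta^{(L)})\}.
\end{equation}
Since $S\ge4$, we also have $5A^2H\le A^{2S}$. If $\Delta>0$, then $\sigma_0\le A\Delta$, so \eqref{eq:move} gives $D(\zeta^{(L)})\le5A^2HA^LU\le A^{L+2S}U$. The same bound is immediate if $\Delta=0$. With \eqref{eq:guard}, this proves the first claim. It also proves \eqref{eq:fail} when $D_n=0$.

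Let $D_n>0$, and let $\bar\sigma$ be the least integer power of $A$ with $\bar\sigma\ge D_n$. The set $\Sigma=\{A^i\bar\sigma:i\in\I_{[0,L]}\}$ is $\F_T$-measurable. Call a time $t$ of the working part $\sigma$-\emph{large} if $|y_t-\hat y_t|_t>\sigma$, and let $l_t$ be the first sensor that attains this maximum norm. We exclude three events.
\begin{itemize}
\item[(a)] Some link is down throughout the guard.
\item[(b)] The event in Lemma~\ref{le:vote} occurs for some $\sigma\in\Sigma$.
\item[(c)] For some $\sigma\in\Sigma$, at least $S$ times are $\sigma$-large, and $b_t^{l_t}=0$ at each of the first $S$ of them.
\end{itemize}
Given $\F_T$, event (a) has probability at most $N(1-q)^S$. Both $l_t$ and the property of being $\sigma$-large are $\F_t$-measurable, so (c) has probability at most $(L+1)(1-q)^S$. Now $(1-q)^S\le e^{-qkm}\le2^{-k}$ and $N\le p$. By Lemma~\ref{le:vote} and \eqref{eq:k}, the total probability is at most
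\[
2^{-k}\big(N+(L+1)(Lp\log A+1)\big)\le2^{-k}\,5pL^2\log A\le2^{-k/2}.
\]

Assume that none of these events occurs and that $E_{T+L-1}\le D_n$, so that $U=D_n$. The marking is correct, and hence
\begin{equation}\label{eq:votes}
D(\zeta^\sigma)\le H\sigma\qquad\text{for all }\sigma\in\Sigma .
\end{equation}
Let $\sigma\in\Sigma$ with $\sigma\ge\Delta$. At a $\sigma$-large time, sensor $l_t$ is not silent, by \eqref{eq:quiet}. Its packet is not delivered, by the definition of $\Delta$. Thus $b_t^{l_t}=0$, and because (c) fails, there are fewer than $S$ such times. At each of them, the maximum of $\sigma$ and the error of the real-time record grows by a factor of at most $C$. At all other times it does not grow. Therefore
\begin{equation}\label{eq:rt}
D(\zeta^{(-1)})\le H\sigma\qquad\text{for all }\sigma\in\Sigma\text{ with }\sigma\ge\Delta .
\end{equation}

If $\Delta\le\bar\sigma$, then either $\Delta=0$ or $\sigma_0\le\bar\sigma$. In both cases, \eqref{eq:rt} and \eqref{eq:move} give $D(\zeta^{(L)})\le5AH\bar\sigma$.

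If $\Delta>\bar\sigma$, then $\Delta\le A^L\bar\sigma$ shows that $\bar\sigma=\sigma_{i^*}$ for some $i^*\le L$, and that $\sigma_0,\dots,\sigma_{i^*}\in\Sigma$. By \eqref{eq:rt}, $D(\zeta^{(-1)})\le H\sigma_0$. If $i\le i^*$ and $D(\zeta^{(i-1)})\le AH\sigma_i$, then \eqref{eq:votes} shows that the test in step~2 succeeds, so $D(\zeta^{(i)})\le H\sigma_i=AH\sigma_{i+1}$. By induction, $D(\zeta^{(i^*)})\le H\bar\sigma$. Again \eqref{eq:move} gives $D(\zeta^{(L)})\le5AH\bar\sigma$.

Finally, $5AH\bar\sigma\le5A^2HD_n\le A^{2S}D_n$, and \eqref{eq:guard} yields $D_{n+1}\le A^{3S}D_n$.
\end{proof}

\subsection{Main result}

\begin{thm}[Stability for every arrival probability]\label{th:main}
Let Assumptions~\ref{as:ioss} and~\ref{as:lip} hold, let $M$ satisfy \eqref{eq:hor}, and let $\lambda\in(\sqrt\rho,1)$. There is $c>0$, depending only on $P_1,P_2,Q,R,\eta,L_h,M,N$ and $\lambda$, with the following property.

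For $q\in(0,1)$, run Algorithm~\ref{al:basic}, and add Algorithm~\ref{al:repair} if $q<q_0$. There is a constant $G$ such that, for every $\alpha\ge0$ and whenever Assumption~\ref{as:link} holds,
\[
\|\hat e_t\|\le G\,Y_t\max\Big\{\lambda^t\|\hat e_0\|,\ \sqrt{1+\alpha}\,\max_{0\le j<t}\lambda^{t-j}\|w_j\|\Big\},\qquad t\ge0,
\]
where the random variables $Y_t\ge1$ satisfy
\[
\Ex Y_t^\kappa\le2,\qquad\kappa=c\ln\frac1{1-q}.
\]
In particular, the estimator is RGES of order $\kappa$. As $q\to0$ with the other data fixed, $\ln G=O(q^{-1}\ln(1/q))$.
\end{thm}
\begin{proof}
Let $q<q_0$. Write $\chi_n$ for the indicator of the event in \eqref{eq:fail}, and put
\[
Z_n=A^{L\chi_n-S},\qquad K=A^{L+3S},\qquad\kappa'=\frac1{2\nu m\log A}.
\]
If $E_{T+L-1}>D_n$, Lemma~\ref{le:block} gives $D_{n+1}\le KE_{T+L-1}$. Otherwise it gives $D_{n+1}\le A^{3S+L\chi_n}D_n\le\beta^LZ_nD_n$, because $\beta^L\ge A^{4S}$.

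Next, $A^{\kappa'L}=2^{k/2}$ and $A^{-\kappa'S}=2^{-k/(2\nu)}\le\frac14$. By \eqref{eq:fail},
\[
\Ex[Z_n^{\kappa'}\mid\F_T]\le\tfrac14\big(1+2^{-k/2}2^{k/2}\big)=\tfrac12 .
\]
Lemma~\ref{le:rec} now gives the claimed bound with order $\kappa'$ and $G=c_0c_1A^{4L}$. Since $m\le3N/q$ and $\ln\frac1{1-q}\le q/(1-q_0)$,
\[
\kappa'\ge\frac{1-q_0}{6\nu N\log A}\ln\frac1{1-q}.
\]
For $q\ge q_0$, use Proposition~\ref{pr:rare}. As $Y_t\ge1$, the moment bound persists when the order is lowered. We may thus take
\[
c=\min\Big\{\frac1{2\ln C},\ \frac{1-q_0}{6\nu N\log A}\Big\}.
\]
Finally, \eqref{eq:k} gives $k=O(\ln(1/q))$ as $q\to0$, so $L=O(q^{-1}\ln(1/q))$.
\end{proof}

By Markov's inequality, $\Pb(\|\hat e_t\|>gGV_t)\le2g^{-\kappa}$ for all $g>0$ and all $t$. Bounded disturbances therefore give errors with polynomially bounded tails, uniformly in time. By the Borel--Cantelli lemma, almost surely $Y_t\le t^{2/\kappa}$ for all large $t$. Without disturbances, it follows that $\limsup_t\|\hat e_t\|^{1/t}\le\lambda$ almost surely.

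If the threshold test is replaced by random access, the return channel is not needed.

\begin{cor}[No feedback]
Suppose that the sensors send their current measurements by some other rule, and that Assumption~\ref{as:link} holds when $b_t^l$ denotes the indicator that $y_t^l$ is delivered. Let the estimator mark exactly the delivered entries as valid. Then Theorem~\ref{th:main} holds with $\alpha=0$, without broadcasts or counters.
\end{cor}
\begin{proof}
Regard every measurement that is not delivered as a lost packet. No entry is silent, so \eqref{eq:quiet} is vacuous, and the marking is always correct. The proofs use no other property of the triggering rule.
\end{proof}

For example, let the sensors share one channel, let each send independently with probability $r\in(0,1)$, and let simultaneous packets be destroyed. The corollary applies with $q=r(1-r)^{N-1}$, although the estimator never hears two sensors at the same time.

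\begin{rem}[Cost]
Every NLP has horizon at most $M$, but the repair step stores $L+M$ time steps and handles up to $A^{pL}$ records per level and scale. Its cost is bounded in time and is at most $\exp(O(q^{-1}\ln(1/q)))$ NLPs per block. For small $q$, Theorem~\ref{th:main} thus describes what is achievable and does not provide a real-time algorithm. As in \cite{Kra25}, no bound on the number of events is claimed for the threshold rule.
\end{rem}

\section{Examples}\label{se:ex}

\subsection{Batch reactor and robot arm}

Both examples of \cite{Kra25} have a linear output map, so Assumption~\ref{as:lip} holds. The detectability certificates reported there have $P_1=P_2$. The least values of $M$ allowed by the three horizon conditions are as follows.
\begin{center}
\begin{tabular}{lccc}
\hline
 & \cite[Theorem 1]{Kra25} & \cite[Theorem 2]{Kra25} & Condition \eqref{eq:hor}\\
\hline
Batch reactor, $\eta=0.91$ & 34 & 23 & 15\\
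Robot arm, $\eta=0.85$ & 20 & 13 & 9\\
\hline
\end{tabular}
\end{center}

\subsection{Moment order and Lipschitz condition}

In the remaining examples, $N=1$ and the link states are independent with $\Pb(b_t=1)=q\in(0,1)$. Part (a) below is the classical outage argument, cf.\ \cite{Sin04,Mo12}.

\begin{prop}\label{pr:lower}
Consider any triggering rule and any estimator whose output is a function of $\hat x_0$, the time, and the delivered packets with their arrival times.
\begin{itemize}
\item[(a)] The scalar system $x_{t+1}=2x_t+w_t$, $y_t=x_t$ satisfies Assumptions~\ref{as:ioss} and~\ref{as:lip}. RGES of order $\kappa$ requires $\kappa\le\log\frac1{1-q}$.
\item[(b)] The scalar system $x_{t+1}=x_t^3+w_t$, $y_t=x_t^3$ satisfies Assumption~\ref{as:ioss}. RGES of order $\kappa$ fails for every $\kappa>0$.
\end{itemize}
\end{prop}
\begin{proof}
Both systems satisfy $|x_{t+1}-\tilde x_{t+1}|^2\le2|w_t-\tilde w_t|^2+8|y_t-\tilde y_t|^2$, which implies \eqref{eq:ioss}. Take $\hat x_0=0$, $x_0=\pm2$ and $w\equiv0$. With probability $(1-q)^t$, the link is down at all times before $t$. The estimate $\hat x_t$ is then the same for both signs, so $|\hat e_t|\ge|x_t|$ for one of them. Definition~\ref{de:rges} forces
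\[
(1-q)^t\big(|x_t|/(2G)\big)^\kappa\le2\qquad\text{for all }t.
\]
Insert $|x_t|=2^{t+1}$ in case (a) and $|x_t|=2^{3^t}$ in case (b), and let $t\to\infty$.
\end{proof}

\subsection{Loss of detectability}

The last example explains why the estimator has to choose among trajectories that fit the received data equally well.

\begin{prop}\label{pr:hidden}
There is a planar system without input that satisfies Assumptions~\ref{as:ioss} and~\ref{as:lip} and has the following property. If $q<1/2$, then almost surely there are two disturbance-free solutions that diverge from each other exponentially, although their outputs agree whenever the link is up.
\end{prop}
\begin{proof}
Identify $\R^2$ with $\mathbb C$, and let $g(re^{i\phi})=re^{4i\phi}$. This map is $4$-Lipschitz. Choose a smooth $2\pi$-periodic function $a$ that equals $0$ on $I_1=[0,\pi/2]$ and $63/8$ on $I_0=[\pi,3\pi/2]$. Put $h(re^{i\phi})=a(\phi)g(re^{i\phi})$, and consider
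\[
x_{t+1}=\tfrac18g(x_t)+h(x_t)+w_t,\qquad y_t=h(x_t).
\]
The map $h$ is positively homogeneous of degree one and smooth away from the origin, so it is Lipschitz. Moreover,
\[
|x_{t+1}-\tilde x_{t+1}|^2\le\tfrac34|x_t-\tilde x_t|^2+3|w_t-\tilde w_t|^2+3|y_t-\tilde y_t|^2,
\]
which implies \eqref{eq:ioss}.

The map $\phi\mapsto4\phi$ sends each of $I_0$ and $I_1$ onto the whole circle. By compactness, for every sequence $(b_t)$ there is $\phi$ with $4^t\phi\in I_{b_t}$ modulo $2\pi$ for all $t$. Take $x_0=e^{i\phi}$ and $w\equiv0$. If $b_t=1$, then $y_t=0$ and $|x_{t+1}|=|x_t|/8$. If $b_t=0$, then $|x_{t+1}|=8|x_t|$. By the law of large numbers, $|x_t|^{1/t}\to8^{1-2q}>1$ almost surely. The second solution is $x\equiv0$.
\end{proof}

For this system, no detectability estimate that uses only the times with $b_t=1$ can hold. Theorem~\ref{th:main} still applies. There is no conflict, because the initial state in the proof depends on future link states.

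\section{Conclusion}

We extended the robust stability of single-measurement ET-MHE to several sensors and lossy links. Without losses, exponential i-IOSS gives RGES under the horizon condition of time-triggered MHE. With a Lipschitz output map, a reliable return channel and losses that are not anticipated, every positive arrival probability allows the same kind of bound up to a random factor. The moment order of that factor is optimal up to a constant. Two questions remain open: the best constant for a given system, and the classes of systems for which the repair step can be made efficient.

\end{document}
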